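# The Ising model is the least favorable law for change-point detection in heterogeneous data streams over a graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Each node of a weighted graph emits a data stream. The streams may be of different natures, their distributions are unknown, and they interact in pairs, with strengths bounded by the edge weights. We ask how fast a change in their marginal distributions can be detected. We prove that, on every graph, the worst case is the ferromagnetic Ising model with the same weights. The main result is a coupling theorem: whatever the sample spaces and the interactions, the set of nodes reached by a perturbation is stochastically dominated by a cluster of the FK-Ising model. It gives sharp covariance, Hoeffding and Pinsker inequalities, and the optimal Dobrushin-type uniqueness condition for pair interactions. It also gives a kernel detector with an explicit threshold, whose delay is minimax optimal for weak changes, constant included.

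## 1 Introduction

A change that affects many nodes of a network should be detected sooner than one that affects a single node. How much sooner depends on the dependence between the streams, since a thousand sensors that move together are worth one. This dependence is hard to model when one node produces counts, another a waveform and a third text. Often the user has only a weighted graph that says how strongly the nodes may be tied.

De la Concha, Kalogeratos and Vayatis (2021) proposed the Online Kernel Graph Detector (OKGD) for such heterogeneous streams. They left two questions open: how should the detection threshold be chosen, and how can one measure what the graph contributes to a given detection problem? We answer both when the weights bound the pairwise interactions between the streams. No restriction is put on the distribution of any single stream.

***Related work.*** The kernel graph detectors of Ferrari and Richard (2020) and de la Concha et al. (2021, 2023) come without optimality guarantees on the delay. The theory of graph scan statistics mostly assumes independent noise (Sharpnack et al. 2016). Optimality under dependence is known in parametric models, such as correlated Wiener processes (Zhang et al. 2015) or a given Ising model (Mukherjee et al. 2018). Recent distribution-free detectors (Saha and Ramdas 2026; Bhattacharyya and Ramdas 2026) can treat the network as one stream, but they do not relate the delay to the graph.

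The underlying difficulty is to bound correlations in a Markov random field with arbitrary state spaces. The general tools are the condition of Dobrushin (1968), the disagreement percolation of van den Berg and Maes (1994), and the concentration inequalities built on them (Külske 2003; Chazottes et al. 2007). They compare the field with a random walk or with independent percolation, and in general they fail well before any phase transition occurs. The contraction coefficient of Birkhoff (1957) is sharp on trees, and the method of Weitz (2006) transfers tree bounds to other graphs for binary variables. Comparisons with random-cluster models are known under a symmetry of the spin space (Newman 1994; Alexander and Chayes 1997).

The closest result is due to Ding, Song and Sun (2023). For the ferromagnetic Ising model, any field $b$ and any field $h\ge0$, they proved that
$$\langle\sigma_v\rangle_{b+h}-\langle\sigma_v\rangle_{b-h}\le 2\langle\sigma_v\rangle_h .$$
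This concerns binary variables, attractive interactions and one node at a time. Our coupling theorem removes all three restrictions. Its proof follows their induction scheme, which deletes either one field or one vertex. The new step is a splitting of two laws on an arbitrary space, whose weights can be compared exactly with those of one random-cluster edge.

***Main contributions.*** For every weighted graph, we prove the following.

i) Disagreements in any pairwise Markov field are dominated by an FK-Ising cluster (Theorem 1). In particular, all fields on a graph have at most one Gibbs measure exactly when the Ising model does (Corollary 1).

ii) The Ising model has the largest covariances, the worst Hoeffding constant and the worst Pinsker constant among these fields (Theorems 2 and 3).

iii) An explicit kernel detector has a non-asymptotic threshold that holds for all these fields. For weak changes its delay is first-order minimax, and is determined by a capacity computed from the graph (Theorem 4).

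## 2 Notation and definitions

Let $G=(V,E,W)$ be an undirected graph with $N$ nodes and weights $W_{uv}\ge0$, which vanish off $E$. Inequalities between vectors are entrywise. We write $\operatorname{osc}f=\sup f-\inf f$, and $\mathrm{TV}(p,p')=\sup_A|p(A)-p'(A)|$.

Node $v$ takes values in a standard Borel space $\mathcal Y_v$. Let $\mathcal M(W)$ be the set of laws
$$P(dy)\propto\exp\Big(\sum_{\{u,v\}\in E}\psi_{uv}(y_u,y_v)\Big)\prod_{v\in V}\nu_v(dy_v),\tag{1}$$
where the $\nu_v$ are arbitrary probability measures, and the $\psi_{uv}$ are bounded measurable functions such that, for all $x,x',z,z'$,
$$|\psi_{uv}(x,z)-\psi_{uv}(x',z)-\psi_{uv}(x,z')+\psi_{uv}(x',z')|\le4W_{uv}.\tag{2}$$
Condition (2) bounds the log odds ratio of $y_u$ and $y_v$ given the other nodes. It needs no metric and no common sample space. For example, let $\mathcal L$ be the graph Laplacian and let $s(y)=(s_v(y_v))_v$ be any graph signal with values in $[-1,1]$. Reweighting independent streams by the smoothness penalty $\exp(-\frac12s^\top\mathcal Ls)$ gives a law in $\mathcal M(W)$.

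The *Ising model* with field $h\in\mathbb R^V$ is the law on $\{-1,1\}^V$ given by
$$\mu_h(\sigma)\propto\exp\Big(\sum_{\{u,v\}\in E}W_{uv}\sigma_u\sigma_v+h^\top\sigma\Big).$$
It has the form (1)–(2). We write $\langle\cdot\rangle_h$ for its expectation, and set
$$\Sigma_{uv}=\langle\sigma_u\sigma_v\rangle_0 .$$
By Griffiths' first inequality, every product of spins has nonnegative mean when $h\ge0$. So $\Sigma$ has nonnegative entries. It is also positive definite with unit diagonal.

For $h\ge0$, add a vertex $\star$ and join it to each $v$ by an edge of weight $h_v$. Write $w_e$ for the weight of an edge of the enlarged graph. The *FK-Ising measure* is the law of a random set $\omega$ of open edges,
$$\varphi_h(\omega)\propto2^{\#\{\text{components of }(V\cup\{\star\},\,\omega)\}}\prod_{e\in\omega}(e^{2w_e}-1).$$
Let $K\subseteq V$ be the set of nodes joined to $\star$ by open paths. We use two classical facts (Grimmett 2006). First, $\varphi_h(v\in K)=\langle\sigma_v\rangle_h$. Second, increasing functions of $\omega$ are positively correlated (the FKG inequality).

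We observe $q$ burn-in vectors followed by $y_1,y_2,\dots$, where $y_t=(y_{v,t})_{v\in V}$. The marginal law of node $v$ is $p_v$ before the change-point $\tau\ge1$, and $p'_v$ from $\tau$ on. All of $\tau$, $p_v$, $p'_v$ and the interactions are unknown.

## 3 Problem formulation and solution

Each node has a kernel with Hilbert space $H_v$ and feature map $k_v:\mathcal Y_v\to H_v$. For $z\in\bigoplus_vH_v$, put $|z|=(\|z_v\|)_{v\in V}$. A change has *size at least* $\delta\in[0,1)^V$ if the maximum mean discrepancies (Gretton et al. 2012) satisfy
$$\|\mathbb E_{p'_v}k_v-\mathbb E_{p_v}k_v\|\ge\delta_v\quad\text{for all }v.$$
A detector is a stopping time $\hat\tau$. It is *valid at level* $\gamma>1$ if, in every model without a change,
$$\mathbb P(\hat\tau\le t)\le t/\gamma\quad\text{for all }t\ge1.$$
Its mean time to a false alarm is then at least $\gamma/2$.

### 3.1 Cost function

We keep the linear term of the OKGD cost and replace its quadratic terms by one penalty with no tuning parameter:
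$$\Phi(g)=\frac18\sum_{u,v\in V}\Sigma_{uv}\|g_u\|\,\|g_v\|-\sum_{v\in V}\big(\mathbb E_{p'_v}g_v-\mathbb E_{p_v}g_v\big),\qquad g_v\in H_v .$$
When the discrepancies equal $\delta$, the minimum of $\Phi$ is $-2\operatorname{cap}(\delta)$, where the *capacity* is
$$\operatorname{cap}(\delta)=\max_{a\ge0}\big(2a^\top\delta-a^\top\Sigma a\big)=\max_{a\ge0,\,a\ne0}\frac{(a^\top\delta)^2}{a^\top\Sigma a}=\min_{x\ge\delta}x^\top\Sigma^{-1}x\tag{3}$$
(see the Appendix). The second form shows that $\|z\|_W=\operatorname{cap}(|z|)^{1/2}$ is a norm. For large changes we also use the Ising rate function
$$R(\delta)=\sup_{a\ge0}\big(a^\top\delta-\log\langle e^{a^\top\sigma}\rangle_0\big).$$

### 3.2 Online detection

Define
$$\rho(n,x)=\sqrt{\frac{x}{2n}}+\sqrt{\frac{N\log(en)}{n}},\qquad\epsilon_n=\rho\big(n,\log(2\gamma n(n+1))\big)+\rho\big(q,\log(2\gamma)\big).$$

> **Algorithm 1.** *Input:* $W$, the kernels, $\gamma$.
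> 1. Compute the average $\bar k^{\rm pre}$ of the feature vectors $(k_v(y_v))_v$ over the burn-in period.
> 2. At time $t$, for each $n\le t$, compute the average $\bar k_{t,n}$ over the last $n$ observations and the score $S_{t,n}=\|\bar k_{t,n}-\bar k^{\rm pre}\|_W$.
> 3. Stop at the first $t$ such that $S_{t,n}>\epsilon_n$ for some $n$.

Each score requires kernel evaluations and one convex quadratic program in $N$ variables. The matrix $\Sigma$ depends only on the graph. It can be approximated in randomized polynomial time (Jerrum and Sinclair 1993; Randall and Wilson 1999). Any entrywise upper bound on $\Sigma$ lowers the scores, and so preserves validity.

## 4 Theoretical analysis

We first compare a single observation with the Ising model, and then turn to streams. All proofs are in the Appendix.

**Theorem 1.** *Let $P\in\mathcal M(W)$ and $h\ge0$. Let $P'\propto P\exp(\sum_v\ell_v(y_v))$, where each $\ell_v$ is measurable and $\operatorname{osc}\ell_v\le4h_v$. There is a coupling $y\sim P$, $y'\sim P'$ such that $D=\{v:y_v\ne y'_v\}$ satisfies*
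$$\mathbb E\,\Gamma(D)\le\varphi_h[\Gamma(K)]\quad\text{for every increasing set function }\Gamma .$$
*In particular, $\mathbb P(y_v\ne y'_v)\le\langle\sigma_v\rangle_h$ for all $v$.*

The bound is attained on every graph and for every $h$. Indeed, the marginals of $\mu_{-h}$ and $\mu_h$ at $v$ are at total variation distance exactly $\langle\sigma_v\rangle_h$.

**Corollary 1.** *Let $G$ be a countable, locally finite weighted graph. Every specification of the form (1)–(2), on any state spaces, has at most one Gibbs measure if and only if the zero-field Ising model on $G$ has a unique Gibbs measure.*

On $\mathbb Z^2$ with constant weight $\beta$, uniqueness therefore holds for the whole class exactly when $\beta\le\beta_c=\frac12\log(1+\sqrt2)\approx0.441$. Dobrushin's condition, with the bound $\tanh\beta$ on each influence, gives $\beta<0.256$.

**Theorem 2.** *Let $P\in\mathcal M(W)$ and $f(y)=\sum_vf_v(y_v)$, with $\operatorname{osc}f_v\le2a_v$. Then:*

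*(i)* $|\operatorname{Cov}_P(f_u,f_v)|\le a_ua_v\Sigma_{uv}$ *for all $u,v$;*

*(ii)* $\log\mathbb E_Pe^{f-\mathbb E_Pf}\le\frac12a^\top\Sigma a$;

*(iii)* $\mathbb E_Pe^{f}\;\mathbb E_Pe^{-f}\le\langle e^{a^\top\sigma}\rangle_0^2$.

For $P=\mu_0$ and $f=a^\top\sigma$, parts (i) and (iii) are equalities, and (ii) is an equality to second order in $a$. When $W=0$, part (ii) is Hoeffding's lemma.

**Theorem 3.** *Let $\delta\in[0,1)^V$. Say that two laws are $\delta$-separated if their marginals at each $v$ are at total variation distance at least $\delta_v$.*

*(i) If $P\in\mathcal M(W)$ and $P'$ is any law $\delta$-separated from $P$, then*
$$\mathrm{KL}(P'\|P)\ge2\max\{\operatorname{cap}(\delta),R(\delta)\}.$$

*(ii) If $\operatorname{cap}(\delta)\le1/12$, there are two $\delta$-separated Ising laws with*
$$\mathrm{KL}(P'\|P)\le2\operatorname{cap}(\delta)\,e^{8\operatorname{cap}(\delta)}.$$

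*(iii) For every $\kappa>0$, there are two $\delta$-separated Ising laws with*
$$\mathrm{KL}(P'\|P)\le\frac2\kappa R\big((1+\kappa)\delta\big).$$

The results on detection use two assumptions.

**Assumption 1.** *Each $H_v$ is separable, $k_v$ is measurable, and $\sup_{x,x'}\|k_v(x)-k_v(x')\|=1$.*

The last condition is a normalization, met by any bounded non-constant feature map after rescaling.

**Assumption 2.** *The observations are independent in time, and each has a law in $\mathcal M(W)$.*

The joint law may vary with time, provided the marginals change only at $\tau$.

Fix $\eta\in(0,1)$ and $\delta\ne0$. The *delay* of a detector is the least $d$ such that $\mathbb P(\hat\tau\ge\tau+d)\le\eta$ for every $\tau$ and every change of size at least $\delta$. Let $D^*$ be the least delay among detectors valid at level $\gamma$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

*(i) Algorithm 1 is valid at level $\gamma$. Its delay is at most any $d$ such that*
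$$\sqrt{\operatorname{cap}(\delta)}>\epsilon_d+\rho\big(d,\log(2/\eta)\big)+\rho\big(q,\log(2/\eta)\big).$$

*(ii) Let $\gamma\to\infty$ and $q/\log\gamma\to\infty$, with everything else fixed. If $\operatorname{cap}(\delta)<1/12$, then*
$$\big(e^{-8\operatorname{cap}(\delta)}-o(1)\big)\frac{\log\gamma}{2\operatorname{cap}(\delta)}\le D^*\le(1+o(1))\frac{\log\gamma}{2\operatorname{cap}(\delta)} .$$
*Algorithm 1 attains the upper bound for every $\delta\neq0$, without knowing $\delta$.*

*(iii) In the same limit, for every nonzero $\delta\in[0,1)^V$ and every $\kappa>0$,*
$$(\kappa-o(1))\frac{\log\gamma}{2R((1+\kappa)\delta)}\le D^*\le(1+o(1))\frac{\log\gamma}{2R(\delta)} .$$

This measures the contribution of the graph. Suppose that each node of a set $C$ changes by at least a small amount $\delta_0$. One such node alone gives the delay $\log\gamma/(2\delta_0^2)$. The network divides this delay by
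$$\operatorname{cap}(\mathbf 1_C)\in[1,|C|],$$
and as $\delta_0\to0$ no detector can guarantee a larger factor. We call it the *effective number of streams* in $C$.

## 5 Use-cases

We evaluate the capacity on two families of graphs. Details are in the Appendix.

***Trees.*** On a tree,
$$x^\top\Sigma^{-1}x=\sum_vb_vx_v^2+\frac12\sum_{\{u,v\}\in E}\sinh(2W_{uv})(x_u-x_v)^2,\qquad b_v=1-\frac12\sum_u(1-e^{-2W_{uv}}).\tag{4}$$
A Laplacian term thus appears in the information, with a positive sign. Other things being equal, smooth changes are harder to detect, because they resemble the fluctuations of dependent streams. For a chain with constant weight $\beta$ in which all nodes change, the effective number of streams is $1+(N-1)e^{-2\beta}$.

***Planar sensor grids.*** Let $C$ be a square in a grid with constant weight $\beta$, and let the surrounding grid grow to $\mathbb Z^2$. The effective number of streams has a phase transition:

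| Weight | $\beta<\beta_c$ | $\beta=\beta_c$ | $\beta>\beta_c$ |
|---|---|---|---|
| Order of $\operatorname{cap}(\mathbf 1_C)$ | $\lvert C\rvert$ | $\lvert C\rvert^{1/8}$ | $1$ |

Below $\beta_c$, streams of any nature are worth as much as independent ones, up to a constant depending on $\beta$. Above $\beta_c$, the guaranteed gain for weak changes stays bounded however many nodes are affected.

## 6 Conclusions and further work

Among all heterogeneous streams whose pairwise interactions are bounded by a weighted graph, the ferromagnetic Ising model spreads perturbations furthest and hides weak changes best. This fixes a threshold and gives the value of the graph as a capacity.

Three questions remain open. The coupling theorem is proved for pair interactions, and we do not know whether it extends to higher-order interactions with the same bounds on conditional odds ratios. For large changes, Theorem 4(iii) does not give the exact constant. Finally, our optimality statements are first-order in $\log\gamma$, and we do not claim that the term $N\log(en)$ in the threshold is optimal.

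## Appendix

### A.1 Derivation of the capacity

Fix $\|g_v\|=4a_v$ and align $g_v$ with $\mathbb E_{p'_v}k_v-\mathbb E_{p_v}k_v$, which is the best direction. Then $\Phi(g)=-2(2a^\top\delta-a^\top\Sigma a)$, so $\min\Phi=-2\operatorname{cap}(\delta)$. Optimizing the scale of $a$ gives the second form in (3).

The maximizer $a^*$ of the first form satisfies the optimality conditions
$$\Sigma a^*\ge\delta,\qquad a^{*\top}\Sigma a^*=a^{*\top}\delta=\operatorname{cap}(\delta).\tag{5}$$
For $x\ge\delta$ and $a\ge0$, we have $2a^\top\delta-a^\top\Sigma a\le2a^\top x-a^\top\Sigma a\le x^\top\Sigma^{-1}x$. Equality holds at $a=a^*$, $x=\Sigma a^*$, which gives the third form.

### A.2 Proof of Theorem 1

We use induction on the pair $(|V|,\#\{v:h_v>0\})$ in lexicographic order. If $h=0$, which includes the case of an empty graph, then $P'=P$ and we take $y'=y$.

Otherwise, let $v$ be the first node with $h_v>0$, and let $e=\{v,\star\}$. Let $h^0$ be $h$ with $h_v$ replaced by $0$. Define $h^1$ on $V\setminus\{v\}$ by $h^1_u=h_u+W_{uv}$. Put $m=\varphi_{h^0}(v\in K)$.

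*Step 1: the edge $e$.* Given that $e$ is closed, $\varphi_h$ becomes $\varphi_{h^0}$.

Given that $e$ is open, we may merge $v$ with $\star$. The edges $\{u,v\}$ and $\{u,\star\}$ become parallel. The configurations in which at least one of them is open have total weight $e^{2(h_u+W_{uv})}-1$. Hence $K$ is distributed as $\{v\}\cup K^1$, where $K^1$ is the cluster of $\star$ under $\varphi_{h^1}$ on $V\setminus\{v\}$.

Adding $e$ to a configuration multiplies its weight by $e^{2h_v}-1$ if $v$ is already joined to $\star$, and by half of this otherwise. Therefore
$$\frac{\varphi_h(e\text{ open})}{\varphi_h(e\text{ closed})}=(e^{2h_v}-1)\,\frac{1+m}{2}.\tag{6}$$

*Step 2: splitting the two laws.* For $c\in\mathbb R$, set
$$w(y)=\min\{1,e^{\ell_v(y_v)-c}\},\qquad w'(y)=\min\{1,e^{c-\ell_v(y_v)}\}.$$
The function $c\mapsto\mathbb E_Pw-\mathbb E_{P'}w'$ is continuous, with limits $1$ and $-1$. It is strictly decreasing, because $P$ and $P'$ are equivalent. Let $c$ be its zero, and put $\pi=\mathbb E_Pw=\mathbb E_{P'}w'\in(0,1]$. Then
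$$P=\pi\bar P+(1-\pi)\hat P,\qquad P'=\pi\bar P'+(1-\pi)\hat P',$$
where $\bar P\propto wP$, $\bar P'\propto w'P'$, $\hat P\propto(1-w)P$ and $\hat P'\propto(1-w')P'$. If $\pi=1$, the second terms are absent.

*Step 3: coupling the first parts.* The factor $w$ can be absorbed in $\nu_v$, so $\bar P\in\mathcal M(W)$. Since $w'/w=e^{c-\ell_v}$,
$$\bar P'\propto\bar P\exp\Big(\sum_{u\ne v}\ell_u(y_u)\Big).$$
The induction hypothesis for $h^0$ gives a coupling of $\bar P$ and $\bar P'$ such that, for all increasing $\Gamma$,
$$\mathbb E\,\Gamma(D)\le\varphi_h[\Gamma(K)\mid e\text{ closed}].\tag{7}$$
In particular, the marginals of $\bar P$ and $\bar P'$ at $v$ are within $m$ in total variation.

*Step 4: coupling the second parts.* Draw $x$ and $x'$ independently from the marginals of $\hat P$ and $\hat P'$ at $v$. The factors $w$ and $w'$ depend only on $y_v$. So the other nodes have conditional laws $P(\cdot\mid y_v=x)$ and $P'(\cdot\mid y_v=x')$.

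Both laws have the form (1)–(2) on $V\setminus\{v\}$. Up to a constant, their log-ratio is the sum over $u\ne v$ of
$$\ell_u(y_u)+\psi_{uv}(y_u,x')-\psi_{uv}(y_u,x),$$
with $\psi_{uv}=0$ off $E$. By (2), this function has oscillation at most $4h_u+4W_{uv}=4h^1_u$. The induction hypothesis on the smaller graph, together with Step 1, gives a coupling of $\hat P$ and $\hat P'$ such that
$$\mathbb E\,\Gamma(D)\le\mathbb E\,\Gamma(D\cup\{v\})\le\varphi_h[\Gamma(K)\mid e\text{ open}].\tag{8}$$
The recursion is finite, and its only operations are integration, reweighting and taking the unique zero of a continuous monotone function. Hence the inner coupling depends measurably on $(x,x')$.

*Step 5: the weight of the second parts.* We claim that
$$1-\pi\le\varphi_h(e\text{ open}).\tag{9}$$
We may assume $\pi<1$. Put
$$r=\frac{1-\pi}{\pi},\qquad s=\bar P(\ell_v\le c),\qquad s'=\bar P'(\ell_v>c).$$
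By Step 3, $s+s'\le1+m$. Since $\mathbb E_{\bar P}[1/w]=\mathbb E_{\bar P'}[1/w']=1/\pi$,
$$r=\mathbb E_{\bar P}\Big[\frac1w-1\Big]\le s\,(e^{c-\inf\ell_v}-1),\qquad r=\mathbb E_{\bar P'}\Big[\frac1{w'}-1\Big]\le s'\,(e^{\sup\ell_v-c}-1).$$
In particular $s,s'>0$. We rearrange and multiply these two bounds, and then use the Cauchy–Schwarz and arithmetic–geometric mean inequalities:
$$e^{4h_v}\ge\Big(1+\frac rs\Big)\Big(1+\frac r{s'}\Big)\ge\Big(1+\frac r{\sqrt{ss'}}\Big)^2\ge\Big(1+\frac{2r}{1+m}\Big)^2 .$$
Thus $r\le(e^{2h_v}-1)(1+m)/2$. By (6), this is (9).

*Step 6: conclusion.* Use the coupling of Step 3 with probability $\pi$, and that of Step 4 otherwise. By (7) and (8),
$$\mathbb E\,\Gamma(D)\le\pi\,\varphi_h[\Gamma(K)\mid e\text{ closed}]+(1-\pi)\,\varphi_h[\Gamma(K)\mid e\text{ open}].$$
By the FKG inequality, the second conditional expectation is at least the first. By (9), the right side is therefore at most $\varphi_h[\Gamma(K)]$. ∎

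### A.3 Proof of Corollary 1

Let $A\subseteq B$ be finite sets of nodes. By (2), the laws on $B$ given two boundary conditions satisfy the hypothesis of Theorem 1 with $h_u=\sum_{z\notin B}W_{uz}$. For this field, $\mu_h$ is the Ising model on $B$ with plus boundary condition. So the two laws of $y_A$ are within $\sum_{v\in A}\langle\sigma_v\rangle_B^+$ in total variation.

Averaging over boundary conditions gives the same bound for any two Gibbs measures. If the Ising Gibbs measure is unique, it is invariant under a global spin flip, so the bound tends to $0$ as $B\uparrow V$. The converse holds because the Ising model belongs to the class. ∎

### A.4 Proof of Theorem 2

Let $P_t\propto e^{tf}P$, which lies in $\mathcal M(W)$ for every real $t$. For $t>0$, Theorem 1 applies to $(P_{-t},P_t)$ with $h=ta$. So for every function $g$ of $y_u$,
$$|\mathbb E_{P_t}g-\mathbb E_{P_{-t}}g|\le\operatorname{osc}(g)\,\langle\sigma_u\rangle_{ta}.\tag{10}$$

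(i) Apply (10) with $f$ reduced to the single term $f_v$, and with $g=f_u$. Divide by $2t$ and let $t\to0$. The left side tends to $|\operatorname{Cov}_P(f_u,f_v)|$, and the limit of the right side is at most $a_ua_v\Sigma_{uv}$.

(ii) Let $F(t)=\log\mathbb E_Pe^{tf}$. Part (i) for $P_t$ gives $F''(t)=\operatorname{Var}_{P_t}f\le a^\top\Sigma a$. Integrate twice.

(iii) Summing (10) over $g=f_u$, $u\in V$, gives
$$F'(t)-F'(-t)\le2\langle a^\top\sigma\rangle_{ta}=2\frac{d}{dt}\log\langle e^{ta^\top\sigma}\rangle_0 .$$
Integrate over $[0,1]$. ∎

By Jensen's inequality, $\mathbb E_Pe^{-f}\ge e^{-\mathbb E_Pf}$. So (ii) and (iii) give
$$\log\mathbb E_Pe^{f-\mathbb E_Pf}\le\Lambda_j(a),\qquad\Lambda_1(a)=\tfrac12a^\top\Sigma a,\quad\Lambda_2(a)=2\log\langle e^{a^\top\sigma}\rangle_0 .\tag{11}$$

### A.5 Proof of Theorem 3

(i) Choose sets $A_v$ with $P'(y_v\in A_v)-P(y_v\in A_v)\ge\delta_v$, and let $f_v=2a_v\mathbf 1_{A_v}$ with $a\ge0$. The Donsker–Varadhan inequality and (11) give
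$$\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}f-\log\mathbb E_Pe^f\ge2a^\top\delta-\Lambda_j(a).$$
The supremum over $a$ is $2\operatorname{cap}(\delta)$ for $j=1$, and $2R(\delta)$ for $j=2$.

(ii) Let $c=\operatorname{cap}(\delta)$ and $h=2e^{4c}a^*$, with $a^*$ as in (5). Since $e^{8c}\le e^{2/3}<2$,
$$\tfrac12h^\top\Sigma h=2ce^{8c}\le4c .$$
Expanding the exponential and using Griffiths' inequality gives $\langle\sigma_ve^{h^\top\sigma}\rangle_0\ge(\Sigma h)_v$. With Theorem 2(ii) and (5),
$$\langle\sigma_v\rangle_h=\frac{\langle\sigma_ve^{h^\top\sigma}\rangle_0}{\langle e^{h^\top\sigma}\rangle_0}\ge2e^{4c}\delta_v\,e^{-4c}=2\delta_v .$$
So $\mu_0$ and $\mu_h$ are $\delta$-separated. By Theorem 2(i),
$$\mathrm{KL}(\mu_h\|\mu_0)=\int_0^1t\operatorname{Var}_{\mu_{th}}(h^\top\sigma)\,dt\le\tfrac12h^\top\Sigma h=2ce^{8c}.$$

(iii) Since every $\delta_v<1$, the supremum defining $R(\delta)$ is attained at some $h\ge0$. The optimality conditions give $\langle\sigma_v\rangle_h\ge\delta_v$, with equality where $h_v>0$. So $\mu_{-h}$ and $\mu_h$ are $\delta$-separated. They have the same normalizing constant, so $\mathrm{KL}(\mu_h\|\mu_{-h})=2h^\top\delta$. Finally,
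$$R((1+\kappa)\delta)\ge R(\delta)+\kappa\,h^\top\delta\ge\kappa\,h^\top\delta.\qquad∎$$

### A.6 Proof of Theorem 4

The next lemma converts a regret bound into a tail bound, in the manner of Rakhlin and Sridharan (2017).

**Lemma 1.** *Take $n$ independent observations with laws in $\mathcal M(W)$ and the same marginals. Let $\xi_1,\dots,\xi_n$ be their centered feature vectors, and let $\bar\xi_n$ be the average of these. Fix $j\in\{1,2\}$ and $\lambda,x>0$, and put $B=2N\log(en)$. With probability at least $1-e^{-x}$,*
$$\sup_{a\ge0}\Big(2a^\top|\bar\xi_n|-\Lambda_j(a)-\frac\lambda2\|a\|^2\Big)\le\frac{x+B/\lambda}{n}.\tag{12}$$
*Moreover,*
$$\mathbb P\big(\|\bar\xi_n\|_W>\rho(n,x)\big)\le e^{-x}.\tag{13}$$

*Proof.* The function $\Lambda_j$ is convex, and nondecreasing in each coordinate on $\{a\ge0\}$. So
$$Q(g)=\Lambda_j(|g|/2)+\frac\lambda8\|g\|^2$$
is continuous and $\frac\lambda4$-strongly convex on $\bigoplus_vH_v$. Its conjugate $Q^*$ therefore has a $\frac4\lambda$-Lipschitz gradient. The left side of (12) equals $Q^*(\bar\xi_n)$.

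Let $\bar\xi_0=0$ and $g_i=\nabla Q^*(\bar\xi_{i-1})$. Assumption 1 gives $\|\xi_i-\bar\xi_{i-1}\|^2\le N$. Since $\bar\xi_i=\bar\xi_{i-1}+(\xi_i-\bar\xi_{i-1})/i$,
$$\begin{aligned}iQ^*(\bar\xi_i)&\le iQ^*(\bar\xi_{i-1})+\langle g_i,\xi_i-\bar\xi_{i-1}\rangle+\frac{2N}{\lambda i}\\&=(i-1)Q^*(\bar\xi_{i-1})+\langle g_i,\xi_i\rangle-Q(g_i)+\frac{2N}{\lambda i},\end{aligned}$$
where the second line is Fenchel's equality. Summing over $i$ gives
$$nQ^*(\bar\xi_n)\le M_n+B/\lambda,\qquad M_n=\sum_{i\le n}\big(\langle g_i,\xi_i\rangle-Q(g_i)\big).$$
The vector $g_i$ depends only on the past, and the contribution of node $v$ to $\langle g_i,\xi_i\rangle$ has oscillation at most $\|g_{i,v}\|$. Applying (11) conditionally gives $\mathbb Ee^{M_n}\le1$. Markov's inequality yields (12).

For $a\ge0$ we have $\|a\|^2\le a^\top\Sigma a$. So for $j=1$ the left side of (12) is at least $2\|\bar\xi_n\|_W^2/(1+\lambda)$. The choice $\lambda=\sqrt{B/x}$ gives $2n\|\bar\xi_n\|_W^2\le(\sqrt x+\sqrt B)^2$, which is (13). ∎

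*Part (i).* Suppose there is no change. By (13), the burn-in error exceeds $\rho(q,\log(2\gamma))$ with probability at most $1/(2\gamma)$. At a given time, the error of the window of length $n$ exceeds the first term of $\epsilon_n$ with probability at most $1/(2\gamma n(n+1))$. The triangle inequality and a union bound give
$$\mathbb P(\hat\tau\le t)\le\frac{t+1}{2\gamma}\le\frac t\gamma .$$

After a change of size at least $\delta$, the two mean feature vectors are at $\|\cdot\|_W$-distance at least $\sqrt{\operatorname{cap}(\delta)}$. Apply (13) with $x=\log(2/\eta)$ to the burn-in period and to the first $d$ post-change observations. With probability at least $1-\eta$, we get $S_{\tau+d-1,d}>\epsilon_d$.

*Upper bound in (ii).* Fix $\zeta>0$ and take $d=\lceil(1+\zeta)\log\gamma/(2\operatorname{cap}(\delta))\rceil$. Then $\epsilon_d\to\sqrt{\operatorname{cap}(\delta)/(1+\zeta)}$, and the other two terms in (i) tend to $0$.

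*Upper bound in (iii).* Let $a$ attain $R(\delta)$, so that $2a^\top\delta-\Lambda_2(a)=2R(\delta)>0$. Fix $0<\zeta<R(\delta)/2$, choose $\lambda$ with $\lambda\|a\|^2\le2\zeta$, and let
$$d=\Big\lceil\frac{\log(2\gamma)}{2R(\delta)-4\zeta}\Big\rceil .$$
Stop at the first $t\ge d$ such that $2a^\top|\bar k_{t,d}-\bar k^{\rm pre}|>2a^\top\delta-\zeta$.

Suppose there is no change. By (12) with $j=2$, each window satisfies
$$2a^\top|\bar\xi_d|\le2a^\top\delta-3\zeta+o(1)$$
with probability at least $1-1/(2\gamma)$. By (13), the burn-in error is $o(1)$ with the same probability. So the rule is valid for large $\gamma$. After a change, (13) shows that the statistic at time $\tau+d-1$ is at least $2a^\top\delta-o(1)$ with probability at least $1-\eta$. Hence the delay is at most $d$. Let $\zeta\to0$.

*Lower bounds.* Fix $\theta<1$ close to $1$. In each $\mathcal Y_v$, choose two points whose features are at distance at least $\theta$, and identify them with $\pm1$. Place on these points an Ising pair $(P,P')$ given by Theorem 3 for $\delta/\theta$. Both laws lie in $\mathcal M(W)$, and the change from $P$ to $P'$ has size at least $\delta$. Let $J=\mathrm{KL}(P'\|P)>0$.

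We use the classical change of measure (Lai 1998). Let $\mathbb P_\infty$ be the model without a change, and $\mathbb P_1$ the model with $\tau=1$. Fix $\zeta\in(0,1/2)$ and let $d=\lfloor(1-2\zeta)\log\gamma/J\rfloor$. Let $L_d$ be the log-likelihood ratio of $y_1,\dots,y_d$. Every valid detector satisfies
$$\mathbb P_1(\hat\tau\le d)\le\gamma^{1-\zeta}\,\mathbb P_\infty(\hat\tau\le d)+\mathbb P_1\big(L_d>(1-\zeta)\log\gamma\big).$$
The first term is at most $d\gamma^{-\zeta}\to0$. The second tends to $0$ by the law of large numbers. So $\liminf D^*/\log\gamma\ge1/J$.

For (ii), bound $J$ by Theorem 3(ii). For (iii), bound it by Theorem 3(iii), with $\kappa$ replaced by $\theta(1+\kappa)-1$. In both cases, let $\theta\to1$. ∎

### A.7 Details for the use-cases

*Trees.* Choose a root $o$. For a node $v$ with parent $u$, let $t_v=\tanh W_{uv}$. Under $\mu_0$, the variables $\sigma_o$ and $\sigma_v-t_v\sigma_u$ are uncorrelated, with variances $1$ and $1-t_v^2$. Hence
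$$x^\top\Sigma^{-1}x=x_o^2+\sum_{v\ne o}\frac{(x_v-t_vx_u)^2}{1-t_v^2},$$
which expands to (4). On a chain we have $b\ge0$ and $\Sigma b=\mathbf 1$. So $b$ satisfies the optimality conditions (5) for $\delta=\mathbf 1$, and $\operatorname{cap}(\mathbf 1)=\sum_vb_v=1+(N-1)e^{-2\beta}$.

*Grids.* By (3), $1/\operatorname{cap}(\mathbf 1_C)$ is the minimum of $a^\top\Sigma a$ over probability vectors on $C$. Therefore
$$\max\Big\{\frac1{|C|},\ \min_{u,v\in C}\Sigma_{uv}\Big\}\le\frac1{\operatorname{cap}(\mathbf 1_C)}\le\frac1{|C|^2}\sum_{u,v\in C}\Sigma_{uv}.$$
On $\mathbb Z^2$, the correlation $\Sigma_{uv}$ decays exponentially in $|u-v|$ for $\beta<\beta_c$. It has order $|u-v|^{-1/4}$ at $\beta_c$, and it is bounded below for $\beta>\beta_c$ (McCoy and Wu 1973). For a square $C$, both bounds then have order $|C|^{-1}$, $|C|^{-1/8}$ and $1$, respectively.
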